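# Bounding Greedy's Approximation Ratio for Gaussian k-DHR on Low-Dimensional Surfaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-DHR problem of Wu, Gao, Agarwal, and Yang asks for k diverse, high-value representatives on a surface of n answers. Their Greedy algorithm achieves a ratio of $1-1/e\approx0.632$. This paper studies how far that guarantee can be improved for the Gaussian-Mahalanobis kernel in a fixed dimension d. For $d=2$, we show that Greedy always achieves 0.645, and that no constant above $175/256\approx0.684$ is possible. For every $d\ge3$, the constant $1-1/e$ is the best possible for Greedy, but it is approached very slowly. For odd $d\ge3$, the worst-case ratio exceeds $1-1/e$ by $(\log n)^{-(d-1)/4}$, up to a power of $\log\log n$. For even $d\ge4$, our two exponents differ by $1/4$. All bounds are unconditional. The two planar bounds also apply to greedy maximum coverage by disks.

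## 1 Introduction

Wu et al. [14] model the answers to a query as a surface $g:\mathcal D\to\mathbb R_{\ge0}$ over a finite domain $\mathcal D\subset\mathbb R^d$ with $n=|\mathcal D|$. The k-DHR problem asks for a set $S\subseteq\mathcal D$ of size k that maximizes

$$\mathcal G(S)=\sum_{p\in\mathcal D}g(p)\max_{s\in S}\phi_s(p),\qquad \phi_s(p)=g(s)\,\mathcal K_s(p).$$

We use their Gaussian-Mahalanobis kernel throughout:

$$\mathcal K_s(p)=\exp\left\{-\tfrac C2(p-s)^T\Sigma^{-1}(p-s)\right\},$$

where $C>0$ and $\Sigma$ is positive definite. Greedy repeatedly adds the representative with the largest marginal gain. Its guarantee of $1-1/e$ follows from monotonicity and submodularity [13], and uses no geometry. Yet the applications in [14] have at most four dimensions, and the experiments there use two-dimensional surfaces or collections of them.

The following informal example suggests that both the dimension and the size of the surface should matter.

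**Example 1 (Two Skew Lines).** *The classical bad instance for greedy coverage has k optimal sets and k decoys, and every decoy overlaps every optimal set a little. To imitate it in three dimensions, place k spikes along each of two skew lines. Each spike on one line can then share a Voronoi boundary with each spike on the other. A patch of low-value answers on that boundary serves as their overlap.*

*The imitation is expensive. Neighboring spikes must be at least a kernel width apart, so the patches end up about k kernel widths from their spikes. A patch then needs roughly $e^{k^2}$ answers to matter without attracting a representative of its own. In the plane, Euler's formula rules out this pattern of boundaries altogether.*

We show that such obstacles affect every surface.

**Existing Results** In dimension d, k-DHR is a special case of maximum coverage by halfspaces in $\mathbb R^{d+1}$ (Section 2). Badanidiyuru, Kleinberg, and Lee [2] proved that greedy coverage achieves $3/4$ for halfplanes, and only $1-1/e$ for halfspaces in $\mathbb R^4$. The case in between corresponds to two-dimensional surfaces. For that case, and even for disks, we know of no earlier constant above $1-1/e$ for the plain greedy algorithm. Other algorithms are known to do better [4, 6]; see Section 5.

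**Our Contributions** Let $\rho_d(n)$ be the infimum of Greedy's approximation ratio over all instances in $\mathbb R^d$ with at most n points, with ties broken arbitrarily. The dimension is fixed, and hidden constants may depend on it.

(*Two dimensions*) We show in Theorems 2 and 4 that

$$0.645\le\inf_n\rho_2(n)\le\tfrac{175}{256}.$$

(*Three or more dimensions*) For $d\ge3$, Theorems 3 and 5 give

$$\Omega\left((\log n)^{-\frac{d-1}4}\right)\;\le\;\rho_d(n)-\left(1-\frac1e\right)\;\le\; O\left(\left(\frac{\log\log n}{\log n}\right)^{\frac12\lfloor\frac{d-1}2\rfloor}\right).$$

For $d=3$, the dimension of the running example in [14], the excess is therefore $1/\sqrt{\log n}$ up to a factor of $O(\sqrt{\log\log n})$.

(*Bounded values*) In the guarantee, n can be replaced by the ratio of the largest to the smallest positive value of g. When this ratio is bounded, Greedy beats $1-1/e$ by a constant in every fixed dimension.

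The guarantees rest on a general result (Theorem 1): greedy coverage beats $1-1/e$ whenever the overlap between two solutions can be accounted for by few pairs of sets. Our bad surfaces are defined on full integer grids with $\Sigma=I$.

## 2 k-DHR as a Coverage Problem

In *weighted maximum coverage*, we are given a finite set of elements with weights w, and a family of subsets $H_s$. We choose a collection S of k subsets to maximize $w(H_S)$, where $H_S=\bigcup_{s\in S}H_s$. We write OPT for the optimal value and $S^G$ for the greedy solution.

### 2.1 From Impacts to Halfspaces

After a linear change of coordinates, $\mathcal K_s(p)=e^{-|p-s|^2/2}$. Points with $g=0$ contribute nothing, so we give them empty sets and otherwise ignore them. For the remaining points, we use the standard lifting for power diagrams [1]:

$$\ell_s(x)=\langle s,x\rangle-\tfrac12|s|^2+\ln g(s),\qquad\text{so that}\qquad \phi_s(p)=e^{-|p|^2/2}e^{\ell_s(p)}.$$

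For each p, let $t_1<t_2<\cdots$ be the distinct values of $\ell_s(p)$, and let $t_0=-\infty$. For each $j\ge1$, create an element $(p,t_j)$ of weight $g(p)e^{-|p|^2/2}(e^{t_j}-e^{t_{j-1}})$. Let $H_s$ consist of the elements $(p,t)$ with $t\le\ell_s(p)$.

**Lemma 1.** *For each p, the sets $H_s$ restricted to the elements over p are nested, and have weights $g(p)\phi_s(p)$. In particular, $\mathcal G(S)=w(H_S)$.*

*Proof.* Each restriction is an initial segment of $(p,t_1),(p,t_2),\dots$, and its weights telescope. The union of nested sets is the largest of them. □

### 2.2 Exchange Graphs

We use an approximate form of the exchange graphs that arise in the analysis of local search [6, 12].

**Definition 1 (Exchange Graph).** *Let A and O be collections of at most k sets each. A set $E\subseteq A\times O$ is an* ε-exchange graph *for $(A,O)$ if*

$$w\Big((H_A\cap H_O)\setminus\bigcup_{(a,o)\in E}(H_a\cap H_o)\Big)\le\varepsilon\cdot\mathrm{OPT}.$$

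*An instance is* $(\Delta,\varepsilon)$-sparse *if every such pair $(A,O)$ has an ε-exchange graph with at most $\Delta(|A|+|O|)$ edges.*

## 3 Guarantees for Greedy

We first show that Greedy does well on sparse instances. We then bound the sparsity of k-DHR in the plane and in higher dimensions.

### 3.1 From Sparsity to a Better Ratio

The ratio $1-1/e$ arises when Greedy consumes every optimal set in many tiny pieces. A sparse exchange graph forces some pieces to be large. The difficulty is that an edge may account for an element through a greedy set picked long after the element was covered. We limit this effect by splitting Greedy's picks into two classes with little internal overlap.

**Lemma 2.** *Let $0<\lambda\le\frac12\le\rho\le1-(1-\lambda/2)/e$, and put $\kappa=\lambda+(1-\lambda)\ln(1-\lambda)$. Suppose that*

$$(1-\rho)e^u-(1-\lambda)u+\frac{\lambda u^2}4\ \ge\ \frac\lambda2+3\Delta\kappa\qquad\text{for all }u\in[0,1].\tag{1}$$

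*Then $w(H_{S^G})\ge(\rho-2\lambda\varepsilon)\,\mathrm{OPT}$ on every $(\Delta,\varepsilon)$-sparse instance.*

*Proof.* Let Greedy pick $s_1,\dots,s_k$ with gains $\gamma_1\ge\dots\ge\gamma_k$, and let $O=\{o_1,\dots,o_k\}$ be optimal. If $\gamma_k=0$, then Greedy is optimal. Otherwise, scale the weights so that $\gamma_k=1$. The greedy rule gives:

(G) In any set, the elements that are uncovered before step i have total weight at most $\gamma_i$.

An element q first covered at step i has *level* $\theta(q)=\gamma_i\ge1$. For a function F and a set Y of covered elements, write $F[Y]=\sum_{q\in Y}w(q)F(\theta(q))$. Let $X=H_{S^G}\cap H_O$. For $x\ge1$, define

$$\alpha(x)=\begin{cases}1/x,&x\le e,\\0,&x>e,\end{cases}\qquad\beta(x)=\frac{\min\{\ln x,1\}}x.$$

*Step 1: two classes of picks.* Let $B_i$ consist of the elements of $H_{s_i}$ covered before step i. They have level at least $\gamma_i$. For $x\ge\gamma_i$, apply (G) to $H_{s_i}$ at the first step whose gain is at most x. It shows that the elements of $B_i$ with level at most x have total weight at most $x-\gamma_i$.

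Lay out $B_i$ along $[\gamma_i,\infty)$ in order of increasing level, giving each element an interval as long as its weight. No element extends beyond its own level. Since α is non-increasing,

$$\alpha[B_i]\le\int_{\gamma_i}^\infty\alpha(x)\,dx=1-\min\{\ln\gamma_i,1\}.$$

Assign the picks, in order, to classes $A_1$ and $A_2$. When $s_i$ is considered, divide $B_i$ according to the class of the pick that first covered each element. Put $s_i$ in the class whose part has the smaller value of $\alpha[\cdot]$.

Call an element *spoiled* if it lies in another pick from the class of the pick that first covered it. We have $\sum_i\min\{\ln\gamma_i,1\}=\beta[H_{S^G}]\ge\beta[X]$. Hence

$$\alpha[\text{spoiled}]\le\tfrac12\sum_i\alpha[B_i]\le\tfrac k2-\tfrac12\beta[X].\tag{2}$$

*Step 2: chunks.* Take ε-exchange graphs for $(A_1,O)$ and $(A_2,O)$, with at most $3\Delta k$ edges in total. Consider an unspoiled $q\in X$ first covered by $s_i$. No other pick in the class of $s_i$ contains q. So, apart from elements of total weight at most $2\varepsilon\,\mathrm{OPT}$, each such q lies in $H_{o_j}$ for some edge $(s_i,o_j)$. Assign q to one such edge.

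The elements assigned to one edge form a *chunk*, and they all have the same level. Let Z be the union of the chunks. By (2) and $\alpha\le1$,

$$\alpha[X]+\tfrac12\beta[X]\le\alpha[Z]+\tfrac k2+2\varepsilon\,\mathrm{OPT}.\tag{3}$$

We also have

$$w(H_{S^G})=k+\sum_i(\gamma_i-1)\ge k+\sum_{q\in X}w(q)\big(1-1/\theta(q)\big).$$

Put $f(x)=1-1/x+\lambda\alpha(x)+\frac\lambda2\beta(x)$. Combining the last inequality with λ times (3) gives

$$w(H_{S^G})+2\lambda\varepsilon\,\mathrm{OPT}\ \ge\ k\left(1-\tfrac\lambda2\right)+f[X]-\lambda\alpha[Z].\tag{4}$$

*Step 3: one optimal set at a time.* On $[1,e]$,

$$f(x)=1-\frac{1-\lambda-\frac\lambda2\ln x}{x},\qquad f'(x)\ge\frac{1-\lambda}{x^2}.$$

For $x\ge e$, the upper bound on ρ gives $f(x)\ge\rho$. Define $h(x)=0$ for $0\le x<1$, and $h(x)=\min\{f(x),\rho\}$ for $x\ge1$. Then $h(x)\le f(\theta)$ whenever $x\le\theta$ and $\theta\ge1$.

Partition $H_O$ into parts $O_j\subseteq H_{o_j}$ so that the chunk of each edge $(s_i,o_j)$ lies in $O_j$. Lay out $O_j$ along $[0,w(O_j)]$. Put the elements that Greedy never covers first, followed by the others in reverse order of covering. By (G), the uncovered elements lie in $[0,1]$, and each covered element q lies in $[0,\theta(q)]$.

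Thus an element outside Z contributes to $f[X]-\lambda\alpha[Z]$ at least the integral of h over its interval. The same holds for an element of level above e.

A chunk of level $\theta\le e$, occupying a set $J\subseteq[0,\theta]$, falls short of $\int_Jh$ by

$$\int_J\big(h(x)-f(\theta)+\lambda/\theta\big)\,dx.$$

For $x<1$, the integrand is non-positive. For $1\le x\le\theta$, the bound on $f'$ shows that it is at most $1/\theta-(1-\lambda)/x$. The shortfall is therefore at most

$$\int_{(1-\lambda)\theta}^{\theta}\left(\frac1\theta-\frac{1-\lambda}x\right)dx=\kappa.$$

Summing over all parts and chunks, and using $h\le\rho$, we get

$$f[X]-\lambda\alpha[Z]\ \ge\ \sum_j\int_0^{w(O_j)}h-3\Delta k\kappa\ \ge\ \rho\,\mathrm{OPT}-k\int_0^\infty(\rho-h)-3\Delta k\kappa.\tag{5}$$

Finally, $f(1)=\lambda\le\rho\le f(e)$, so $f(e^u)=\rho$ for some $u\in[0,1]$. For this u,

$$\int_0^\infty(\rho-h)=\rho e^u-\int_1^{e^u}f=1-\left((1-\rho)e^u-(1-\lambda)u+\frac{\lambda u^2}4\right).$$

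Substituting into (5) and (4), and applying (1), proves the lemma. □

**Theorem 1.** *For weighted maximum coverage, Greedy achieves a ratio of at least*

*(a) $0.645$ on $(2,0)$-sparse instances, and*

*(b) $1-\frac1e+\frac1{200\Delta}$ on $(\Delta,\frac1{40})$-sparse instances, for every $\Delta\ge1$.*

*Proof.* (a) Take $\lambda=1/9$ and $\rho=0.645$, which is below $1-17/(18e)$. Then $\kappa<0.00642$, so the right side of (1) is less than 0.0941. The left side is the convex function

$$L(u)=0.355e^u-\tfrac89u+\tfrac1{36}u^2.$$

We have $L(0.86)>0.0950$ and $-0.0023<L'(0.86)<0$. The tangent at 0.86 therefore shows that $L>0.0946$ on $[0,1]$.

(b) Take $\lambda=1/(10\Delta)$ and $\rho=1-1/e+\lambda/10$. Since $\kappa\le\lambda^2$, the right side of (1) is at most $0.8\lambda$. With $v=1-u$, the left side equals

$$(e^{-v}-1+v)+\lambda\left(u+\frac{u^2}4-\frac{e^u}{10}\right)\ \ge\ \frac{v^2}3+\lambda\left(0.97-\frac{3v}2\right)\ \ge\ 0.97\lambda-\frac{27}{16}\lambda^2.$$

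This is at least $0.8\lambda$ because $\lambda\le1/10$. Lemma 2 gives the ratio $\rho-\lambda/20$, as claimed. □

### 3.2 Two-Dimensional Surfaces

The next construction adapts the one of Mustafa and Ray [12] for halfspaces in $\mathbb R^3$. We include a proof for the form we need.

**Lemma 3.** *Suppose the elements lie in $\mathbb R^2\times\mathbb R$, and each set has the form $\{(p,t):t\le\ell(p)\}$ for an affine function ℓ. Then the instance is $(2,0)$-sparse.*

*Proof.* Give the functions of A one color and those of O another, using two copies of any common function. We may assume that both colors occur and that there are at least three functions. Identify the function $\langle v,\cdot\rangle+c$ with the point $(v,c)\in\mathbb R^3$. Raise each function slightly and then perturb it. Without changing any set, we can make the points generic and make the function values distinct at every p that carries an element.

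The upper convex hull of the points projects to a planar triangulation T. Call its vertices *exposed*, and the other functions *hidden*. A hidden function $\ell_x$ lies below a triangle $b_1b_2b_3$ of T, so

$$\ell_x=\sum_j\mu_j\ell_{b_j}-c,\qquad c>0,\quad\mu_j>0,\quad\sum_j\mu_j=1.$$

At every p, some corner of the triangle therefore exceeds $\ell_x$.

Put all edges of T with differently colored endpoints into E. If a hidden x has at most two corners of the opposite color, join it to those corners.

Now consider a triangle whose corners all have one color, and the hidden functions of the other color below it. Let $p^*$ be the point where the three corner functions agree. Choose one of these hidden functions, y, that is largest at $p^*$, and join it to all three corners.

For each other such x, the vectors $v_j=\nabla\ell_{b_j}-\nabla\ell_x$ positively span the plane. So $\nabla\ell_x-\nabla\ell_y$ is a non-negative combination of two of them. Join x to the corresponding two corners. If $\ell_x(p)>\ell_y(p)$, then $\langle\nabla\ell_x-\nabla\ell_y,\,p-p^*\rangle>0$. One of the two corners then satisfies

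$$\ell_{b_j}(p)-\ell_x(p)=c+\langle v_j,p-p^*\rangle>0.$$

In every case, a hidden function that is the largest of its color at p is exceeded at p by one of its neighbors in E.

Let $(p,t)\in H_A\cap H_O$, and consider the largest function of each color at p. If either is hidden, the preceding observation gives an edge whose two sets both contain $(p,t)$. Suppose both are exposed. The exposed functions with $\ell(p)\ge t$ induce a connected subgraph of T, because each has an increasing path along hull edges to the maximizer of $\ell(p)$. This subgraph contains both colors, so it contains an edge of E. Hence E is a 0-exchange graph.

The exposed functions and the chosen functions y, at most one per triangle, induce a planar bipartite graph. Such a graph has at most twice as many edges as vertices. Every remaining function adds at most two edges, so $|E|\le2(|A|+|O|)$. □

**Theorem 2.** *For Gaussian k-DHR with $d=2$, we have $\mathcal G(S^G)\ge0.645\cdot\mathrm{OPT}$. The same ratio holds for greedy maximum coverage of weighted points by disks in the plane.*

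*Proof.* Combine Lemmas 1 and 3 with Theorem 1(a). For disks, map a point p to $(p,|p|^2/2)$, and map the disk with center s and radius r to $\ell(x)=\langle s,x\rangle+(r^2-|s|^2)/2$. □

### 3.3 Higher-Dimensional Surfaces

For $d\ge3$, planarity is unavailable, and we use the decay of the kernel instead. Let $g_{\max}$ and $g_{\min}$ be the largest and smallest positive values of g, and put

$$N=\max\big\{2,\ \min\{n,\ g_{\max}/g_{\min}\}\big\}.$$

Fix $\eta=1/200$, and keep the coordinates of Section 2.1.

**Lemma 4.** *There is a radius $1\le r=O(\sqrt{\log N})$ with the following property. Let $|S|\le k$, and assign each point to a representative in S of maximum impact. Then the points farther than r from their representatives contribute at most $\eta\,\mathrm{OPT}$ to $\mathcal G(S)$.*

*Proof.* The contribution is at most $ng_{\max}^2e^{-r^2/2}$. The highest point can represent itself, so $\mathrm{OPT}\ge g_{\max}^2$. Thus $r=O(\sqrt{\log 2n})$ suffices.

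For the other bound, tile space by unit cubes. Let M be the largest total value of g in any k of them. Choosing a positive-valued point from each of these cubes that has one gives $\mathrm{OPT}\ge g_{\min}e^{-d/2}M$.

Classify the points by the offset $z\in\mathbb Z^d$ between their cube and their representative's cube. Each class occupies at most k cubes, and its points are at distance at least $|z|-\sqrt d$ from their representatives. The far points therefore contribute at most

$$g_{\max}Me^{-r^2/4}\sum_{z\in\mathbb Z^d}e^{-\max\{|z|-\sqrt d,\,0\}^2/4}=O\left(\frac{g_{\max}}{g_{\min}}e^{-r^2/4}\right)\mathrm{OPT}.$$

So $r=O\big(\sqrt{\log(2g_{\max}/g_{\min})}\big)$ also suffices. □

**Lemma 5.** *For fixed $d\ge2$, every Gaussian k-DHR instance is $(\Delta,\frac1{40})$-sparse with $\Delta=O\big((\log N)^{(d-1)/4}\big)$.*

*Proof.* Fix A and O. We may assume that each has a positive-valued member. For each p, choose representatives $a(p)\in A$ and $o(p)\in O$ of maximum impact, and let

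$$b(p)=\ell_{a(p)}(p)-\ell_{o(p)}(p).$$

Call p *good* if both representatives are within distance r of p and $|b(p)|\le\ln(1/\eta)$.

*The graph.* Scan the good points in any order. Keep p unless some previously kept point $p'$ satisfies both

$$\ell_{a(p')}(p)\ge\ell_{a(p)}(p)-\eta\qquad\text{and}\qquad\ell_{o(p')}(p)\ge\ell_{o(p)}(p)-\eta.$$

Let E consist of the pairs $(a(p),o(p))$ of the kept points. Different kept points give different pairs.

By Lemma 1, the part of $H_A\cap H_O$ over p has weight $g(p)\min\{\phi_{a(p)}(p),\phi_{o(p)}(p)\}$. We bound the weight that E misses in three cases.

- Points with a far representative account for at most $2\eta\,\mathrm{OPT}$, by Lemma 4.
- Points with $|b(p)|>\ln(1/\eta)$ account for at most $\eta(\mathcal G(A)+\mathcal G(O))\le2\eta\,\mathrm{OPT}$.
- At each good point, some edge captures at least an $e^{-\eta}$ fraction of the weight. These points lose at most $\eta\,\mathrm{OPT}$ in total.

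Since $5\eta=1/40$, E is a $\frac1{40}$-exchange graph. It remains to count the kept points.

*A separation inequality.* Divide the range of b over the good points into $O(1)$ buckets of width $\eta/4$. Let p and $p'$ be distinct kept points in the same bucket, with pairs $(a,o)$ and $(a',o')$. For any $\mu,\mu'\in[\frac14,\frac34]$, put $s=\mu a+(1-\mu)o$ and $s'=\mu'a'+(1-\mu')o'$. We claim that

$$\langle s-s',\,p-p'\rangle\ge\eta/8.\tag{6}$$

Let $\ell=\mu\ell_a+(1-\mu)\ell_o$, and define $\ell'$ likewise. Their gradients are s and $s'$, so the left side of (6) equals $(\ell-\ell')(p)+(\ell'-\ell)(p')$. Expanding, it equals

$$\begin{aligned}(\mu-\mu')\big(b(p)-b(p')\big)&+\mu'(\ell_a-\ell_{a'})(p)+(1-\mu')(\ell_o-\ell_{o'})(p)\\&+\mu(\ell_{a'}-\ell_a)(p')+(1-\mu)(\ell_{o'}-\ell_o)(p').\end{aligned}$$

The first term is at least $-\eta/8$. The four differences of functions are non-negative, by the choice of representatives. One of them exceeds η, because the later point was kept. Each has a coefficient of at least $1/4$, which proves (6).

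*Counting.* Tile space by cubes of side r. For one such cube Q, let $V_Q$ be the set of members of $A\cup O$ within distance r of Q. Since $\sum_Q|V_Q|=O(|A|+|O|)$, it suffices to show that Q contains $O(r^{(d-1)/2}|V_Q|)$ kept points.

Fix a scale $\sigma=2^j/r$ with $j\ge0$ and $\sigma\le3r$. Consider the kept points in Q whose pairs satisfy $\sigma<|a-o|_\infty\le2\sigma$. Tile space again, now by cubes of side σ, and group these points by the tile containing a. For one group, all endpoints lie in the concentric cube U of side $5\sigma$.

Each pair has a coordinate i with $|a_i-o_i|>\sigma$. We can therefore choose $\mu\in[\frac14,\frac34]$ so that the i-th coordinate of $s=\mu a+(1-\mu)o$ is a multiple of $\sigma/2$. Split the group into $O(1)$ subgroups according to i, this multiple, and the bucket of $b(p)$.

Within a subgroup, let a bar denote deletion of coordinate i, and map p to

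$$z(p)=\sqrt{r/\sigma}\;\bar s+\sqrt{\sigma/r}\;\bar p\ \in\mathbb R^{d-1}.$$

The points s in the subgroup agree in coordinate i. By (6) and the inequality $|x+y|^2\ge4\langle x,y\rangle$,

$$|z(p)-z(p')|^2\ge4\langle\bar s-\bar s',\,\bar p-\bar p'\rangle\ge\eta/2.$$

The points $z(p)$ lie in a box of side $O(\sqrt{r\sigma})$, and $r\sigma\ge1$. By comparing volumes, the group has size at most $K=O\big((r\sigma)^{(d-1)/2}\big)$.

The pairs are distinct, so the group also has size at most $|V_Q\cap U|^2$. Its size is therefore at most the geometric mean $|V_Q\cap U|\sqrt K$. Each point lies in $O(1)$ of the cubes U, so this scale contributes $O\big((r\sigma)^{(d-1)/4}|V_Q|\big)$. The sum over scales is geometric and equals $O(r^{(d-1)/2}|V_Q|)$.

Only the pairs with $|a-o|_\infty\le1/r$ remain. Treat them in the same way with $\sigma=1/r$ and $\mu=1/2$, splitting only by bucket and deleting no coordinate. The points $z(p)$ now lie in a d-dimensional box of side $O(1)$. Each group has size $O(1)$, so these pairs contribute $O(|V_Q|)$. □

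Lemma 5 and Theorem 1(b) give the following guarantee.

**Theorem 3.** *For each fixed $d\ge3$, there is a constant $c_d>0$ such that every Gaussian k-DHR instance in $\mathbb R^d$ satisfies*

$$\mathcal G(S^G)\ge\left(1-\frac1e+\frac{c_d}{(\ln N)^{(d-1)/4}}\right)\mathrm{OPT}.$$

### 3.4 Discussion

**Non-Representing Subspaces** Wu et al. also consider domains made of several surfaces with no impact on one another. If each surface is two-dimensional, we can take the union of their exchange graphs. Theorem 2 then holds for the whole domain.

**Greedy⁺** Lazy updates preserve the greedy rule, and hence our guarantees. If Greedy⁺ is restricted to a candidate set, Theorem 2 holds relative to the best k candidates, since Lemma 3 applies to any family of affine functions.

## 4 Bad Surfaces for Greedy

In k-DHR, every answer is a candidate, and its weight equals its value as a representative. We first show how to separate these two roles on a grid. We then give the two constructions.

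### 4.1 From Patterns to Grids

**Definition 2 (Pattern).** *A* pattern *consists of* sites *$s\in\mathbb R^d$ and* demands *$c\in\mathbb R^d$. Each demand has a weight $w_c\in(0,1]$. Sites and demands have real offsets $u_s$ and $u_c$, such that every* slack

$$|c-s|^2-u_c-u_s$$

*is either 0 or at least 1. A site* covers *a demand if their slack is 0. For a set T of sites, $\mathrm{cov}(T)$ is the total weight that T covers.*

**Lemma 6.** *Consider a pattern with m sites and demands in total, whose squared norms and absolute offsets are at most $B\ge1$. Let $0<\xi<1$. There is a Gaussian k-DHR surface on a full grid $\{-L,\dots,L\}^d$, with $\Sigma=I$ and $\log n=O(B\log(2m/\xi))$, that has the following property. The sites correspond to distinct grid points, and for some $W>0$, every $S\subseteq\mathcal D$ satisfies*

$$\big|\mathcal G(S)/W-\mathrm{cov}(S\cap\mathrm{sites})\big|\le\xi.$$

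*Proof.* Let $\nu=\ln(c_0m/\xi)$, where $c_0$ is a sufficiently large constant depending on d. Put $R=\lceil e^{\nu B}\rceil$.

Scale the pattern by $R^9$. Give each site one lattice point and each demand $R^6$ lattice points. All these points can be chosen distinct and within distance $\sqrt d+mR^6\le R^7$ of their scaled positions. Assign values as follows.

- The point of a site s has value $e^{\nu u_s}\in[1/R,R]$.
- Each point of a demand c has value $w_ce^{\nu u_c}/R^3\le R^{-2}$.
- All other grid points have value 0.

Take $C=2\nu/R^{18}$ and $W=R^3$. A grid with $L=O(R^9\sqrt B)$ suffices, so $\log n=O(\nu B)$.

Moving to lattice points changes the exponent of the kernel by $O(\nu\sqrt B/R^2)=O(1/R)$. The weighted impact of site s on each point of demand c is thus

$$\big(1+O(1/R)\big)\,w_cR^{-3}\,e^{-\nu\cdot\mathrm{slack}(c,s)}.$$

Therefore, the weighted total impact of the sites in S on the demand points is

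$$W\big(\mathrm{cov}(S\cap\mathrm{sites})+O(me^{-\nu})\big).$$

Two other contributions remain. Representing the site points adds at most $mR^2$. Using demand points as representatives adds at most $R^{-2}\sum_pg(p)\le mR^2$. After division by W, the total error is $O(me^{-\nu})$, which is at most ξ by the choice of $c_0$. □

After division by W, marginal gains on the surface are within $2\xi$ of those in the pattern, where points other than sites have gain 0. So Greedy never picks a point whose gain in the pattern is more than $4\xi$ below the best.

### 4.2 Two Dimensions

**Theorem 4.** *For every $\delta>0$, there is a Gaussian k-DHR instance on a full two-dimensional grid, with $\Sigma=I$ and $k=8$, on which Greedy's ratio is at most $175/256+\delta$. The same bound holds for an instance of weighted maximum coverage by disks.*

*Proof.* Consider the planar graph that joins each of the six faces of a cube to its four corners. By the circle packing theorem [10], every finite planar graph is the tangency graph of disks with disjoint interiors. Take such disks for this graph, and add two isolated disks.

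Each disk center is a site whose offset is the squared radius. Put a demand with offset 0 at each tangency point. Put another demand at each center, with offset equal to minus the squared radius. A tangency demand has zero slack exactly for its two disks, and a center demand exactly for its own disk. All other slacks are positive, and scaling makes them at least 1.

Fix $0<\tau\le1/10$, and assign weights as follows.

- For $i=1,2,3$, the tangency demands of the two faces normal to axis i have weight $\frac14(\frac34)^{i-1}$.
- The center demand of a corner has weight $\frac{27}{64}$.
- The center demand of a face has weight τ.
- The center demand of an isolated disk has weight $\frac{27}{64}+\tau$.

The eight corners cover disjoint sets of weight 1, so their total coverage is 8.

Greedy proceeds in four rounds of two picks. In round $i\le3$, the two faces normal to axis i cover disjoint sets, and each has gain $(3/4)^{i-1}+\tau$. Every corner has gain at most $(3/4)^{i-1}$, and every other unpicked site has gain at most $(3/4)^i+\tau$. Greedy therefore picks those two faces. In round 4, the corners have gain $27/64$, so Greedy picks the isolated disks. Its total coverage is

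$$2\left(1+\tfrac34+\tfrac9{16}+\tfrac{27}{64}\right)+8\tau=8\left(\tfrac{175}{256}+\tau\right).$$

This proves the claim for disks. At each step, the remaining sites of the current round lead all others by at least τ. Apply Lemma 6 with $\xi=\tau/5$, and take τ small enough. □

### 4.3 Three or More Dimensions

We now make Example 1 precise. The weights follow the classical tight example for greedy coverage [8], whose bipartite form is also used in [2].

**Theorem 5.** *Fix $d\ge3$, and let $b=\lfloor(d-1)/2\rfloor$. For every sufficiently large n, there is a Gaussian k-DHR instance on a full d-dimensional grid of at most n points, with $\Sigma=I$, on which Greedy's ratio is at most*

$$1-\frac1e+O\left(\left(\frac{\log\log n}{\log n}\right)^{b/2}\right).$$

*Proof.* Let $k\ge2$ and $q=\lceil(k+1)^{1/b}\rceil$. Choose distinct vectors $z_0,\dots,z_k\in\{1,\dots,q\}^b$. We work in $\mathbb R^b\times\mathbb R^b\times\mathbb R$, and append a zero coordinate if d is even.

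The sites, all with offset 0, are

$$a_i=(z_i,0,q),\qquad o_j=(0,z_j,-q)\qquad(1\le i,j\le k).$$

For $0\le i,j\le k$ with $(i,j)\ne(0,0)$, place a demand

$$c_{ij}=(z_i,z_j,h_{ij}),\qquad h_{ij}=\frac{|z_j|^2-|z_i|^2}{4q},$$

with offset $|z_j|^2+(h_{ij}-q)^2=|z_i|^2+(h_{ij}+q)^2$.

The slack of $c_{ij}$ is $|z_i-z_{i'}|^2$ for site $a_{i'}$, and $|z_j-z_{j'}|^2$ for site $o_{j'}$. So $c_{ij}$ is covered by $a_i$ if $i\ge1$, by $o_j$ if $j\ge1$, and by no other site. This is a pattern with $m=O(k^2)$ and $B=O(k^{2/b})$.

Put $y=1-1/k$. For $i,j\ge1$, assign the weights

$$w_{ij}=y^{i-1}/k,\qquad w_{0j}=y^k,\qquad w_{i0}=1/k.$$

The sites $o_j$ cover disjoint sets of weight 1, so their total coverage is k.

Suppose $a_1,\dots,a_{i-1}$ have been picked. Then $a_i$ has gain $y^{i-1}+1/k$. Each $o_j$ has gain $y^{i-1}$, and each later $a_{i'}$ has gain at most $y^i+1/k$. Thus $a_i$ leads by at least $y^{i-1}/k\ge1/(ek)$.

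Apply Lemma 6 with $\xi=1/(12k)$. Since $4\xi<1/(ek)$, Greedy picks $a_1,\dots,a_k$ on the resulting surface. Its ratio is at most

$$\frac{k(1-y^k)+1+\xi}{k-\xi}=1-\frac1e+O(1/k).$$

The logarithm of the grid size is $O(k^{2/b}\log k)$. We can therefore take $k=\Theta\big((\log n/\log\log n)^{b/2}\big)$. □

**Local Maxima and Post-Processing** Two refinements from [14] leave the outcome unchanged on both constructions. The sites are non-adjacent on the grid and have higher values than all other points. They are therefore local maxima, so using all local maxima as candidates does not change Greedy's picks. Also, each picked site is the only site covering some demand of weight more than $2\xi$. Moving it to a neighboring grid point lowers $\mathcal G$, so LocalSearch returns Greedy's solution unchanged.

## 5 Related Work

**Greedy coverage** The ratio $1-1/e$ is due to Cornuéjols et al. [8] and Nemhauser et al. [13]. Feige [9] showed that it is optimal for general maximum coverage unless P = NP. The closest work to ours is that of Badanidiyuru et al. [2]. Their improved analysis requires the intersection of each greedy set with an optimal union to lie in a bounded number of optimal sets. Theorem 1 needs only a bound on the total number of pairs, which matters because one disk can overlap many disjoint disks. Balkanski et al. [3] study Greedy on random instances.

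**Other algorithms for geometric coverage** Chaplick et al. [6], building on Mustafa and Ray [12], give approximation schemes for instances whose exchange graphs have small separators. These include disks and halfspaces in $\mathbb R^3$. Their algorithm is a local search with large swaps, and the exponent of its running time grows with the accuracy. Bhore, Chan, and Manurangsi [4] beat $1-1/e$ for set systems with linear 2-shallow cell complexity, even when sets have costs. They combine LP rounding, the greedy algorithm, and a greedy algorithm started from an independent set. Our results concern Greedy alone. In particular, Theorems 4 and 5 do not limit other algorithms.

**Techniques** The levels in Lemma 2 are the reciprocals of the element prices in Chvátal's analysis of greedy set cover [7]. The map $z(p)$ in Lemma 5 is a rescaled form of Minty's parametrization [11]. Separating points by the sum of a position and a normal also appears in the approximation of convex bodies by polytopes [5]. Placing sites on two skew lines is a standard way to obtain a Voronoi diagram of quadratic size.

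## 6 Conclusion

We have bounded how far the analysis of Greedy for Gaussian k-DHR can be improved. In the plane, the guarantee improves by a constant. From three dimensions on, the improvement vanishes as an inverse power of $\log n$, and we have determined that power in every odd dimension $d\ge3$. The bad surfaces use a wide kernel and a large range of values. Theorem 3 shows that a large range of values is necessary to approach $1-1/e$.

Three gaps remain. The planar ratio lies somewhere between 0.645 and $175/256$. In odd dimensions, our bounds on the excess over $1-1/e$ differ by a factor of $O((\log\log n)^{(d-1)/4})$. In even dimensions $d\ge4$, we have only placed the exponent between $(d-2)/4$ and $(d-1)/4$.

## References

[1] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16(1):78–96, 1987.

[2] A. Badanidiyuru, R. Kleinberg, and H. Lee. Approximating low-dimensional coverage problems. *SoCG*, 2012. arXiv:1112.0689.

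[3] E. Balkanski, J. Chatzitheodorou, and F. Sentenac. On the average-case performance of greedy for maximum coverage. arXiv:2604.24884, 2026.

[4] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[5] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16(5):852–853, 1975.

[6] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. *ESA*, 2018. arXiv:1607.06665.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[8] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977.

[9] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

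[10] P. Koebe. Kontaktprobleme der konformen Abbildung. *Ber. Sächs. Akad. Wiss. Leipzig, Math.-Phys. Kl.*, 88:141–164, 1936.

[11] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29(3):341–346, 1962.

[12] N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44(4):883–895, 2010.

[13] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

[14] Y. Wu, J. Gao, P. K. Agarwal, and J. Yang. Finding diverse, high-value representatives on a surface of answers. *PVLDB*, 10(7), 2017.
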